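\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\P}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{One more regression:\\
a short proof that sieve imputation is semiparametrically efficient for the average treatment effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han and Ding (2026) proved that least-squares sieve imputation estimates the average treatment effect efficiently by analyzing the weights that the regression implicitly creates. This paper gives a shorter proof in which those weights never appear. The device is to regress the true propensity odds on the sieve, using the same observations as the outcome regression. The two sets of normal equations write the difference between the estimator and its efficient oracle as exactly four terms. Each term is bounded by a second-moment calculation and matches one rate condition of the theorem. No population bias formula, matrix concentration inequality, or expansion of an inverse Gram matrix is needed. The argument also removes the assumption that the implicit weights are bounded, drops a logarithm from the growth condition, and yields a finite-sample bound with explicit constants.
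\end{abstract}

\noindent\textbf{Keywords}: causal inference; efficient influence function; regression imputation; series estimation.

\section{Introduction}

One of the plainest estimators of the average treatment effect (ATE) fits a least-squares regression in each treatment arm, fills in every unobserved potential outcome by its prediction, and averages. \citet{hahn1998} derived the semiparametric efficiency bound for the ATE, and \citet{inr2005} showed that this estimator attains it when the regressors span a suitably growing sieve. \citet[Theorem~2]{wang2023} obtained efficiency in the equivalent missing-response problem from mean-square approximation rates.

Recently, \citet[Theorem~3.2]{han2026} proved efficiency under a product-rate condition that allows the outcome regression and the propensity odds to be approximated at unrelated speeds. Their proof follows the weights implicit in least squares through two approximations. The sample weights are first replaced by population weights, and the population weights are then replaced by inverse propensity scores. Both steps invoke an assumption that the population weights are uniformly bounded, and a separate theorem controls the bias of the intermediate quantity.

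We show that the intermediate quantity can be skipped. Our proof compares the estimator directly with the oracle augmented inverse-probability weighting (AIPW) estimator, which is the estimator of \citet{robins1994} evaluated at the true nuisance functions. The comparison uses one auxiliary regression, that of the true propensity odds on the sieve within the observed arm. Its residual is orthogonal to the sieve in the sample, does not involve the outcomes, and is small because least squares minimizes it. From these three facts we obtain
\begin{enumerate}[itemsep=-.5ex,label=(\roman*)]
\item an exact identity for the difference between the imputation and oracle estimators;
\item a finite-sample bound on that difference, proved with second moments alone;
\item the efficiency theorem of \citet{han2026}, under weaker assumptions.
\end{enumerate}

The efficiency of sieve imputation is due to the authors above, and the tools used here also have a history. Most importantly, our handling of the auxiliary residual is borrowed from the analysis of the partially linear model by \citet{donald1994}; see also \citet[Lemma~2 of the arXiv version]{cjn2018}. In that model the residual projection is part of the formula for the estimator. Our contribution is the identity that brings the same projection into the imputation problem and leaves only one term for which the conditioning of the design matters.

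\subsection{Other related work}

Two further lines of work are relevant. The first studies \emph{linear functionals of series estimators}. That the bias of such a functional is a product of two approximation errors goes back to \citet{newey1994}, and \citet{robins2007} discussed the related double robustness of linear regression. \citet{newey2018} obtained fast remainder rates for cross-fitted spline estimators with the help of a matrix law of large numbers. We use no sample splitting, and for the Gram matrix we need only the elementary variance bound of \citet{newey1997}.

The second studies \emph{plug-in estimators that nearly solve the efficient score equation} \citep{shen1997,vdl2019,qiu2021}. Our first step, evaluating the efficient influence function (EIF) at the fitted regression and the true propensity score, is standard there. So is approximating the resulting score by one that the fit solves exactly. We take the approximation to be an in-sample least-squares fit, which makes the fitted outcome regression cancel from the score.

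\subsection{Paper organization}

Section~\ref{sec:setup} fixes the model and the estimator. Section~\ref{sec:theory} states the identity, the finite-sample bound, and the efficiency theorem. Section~\ref{sec:discussion} compares the argument with earlier ones, and Section~\ref{sec:proofs} gives the proofs in full.

\section{Setup and sieve imputation}\label{sec:setup}

\subsection{Causal setup}

We keep the model and notation of \citet{han2026}. A unit has covariates $X\in\mathcal X\subseteq\mathbb R^d$, a treatment $W\in\{0,1\}$, and real potential outcomes $Y(0)$ and $Y(1)$.

\begin{assumption}[Sampling]\label{ass:dgp}
The vectors $(X_i,W_i,Y_i(0),Y_i(1))$, $i=1,\ldots,n$, are independent and distributed as $(X,W,Y(0),Y(1))$.
\end{assumption}

\begin{assumption}[Unconfoundedness and overlap]\label{ass:unconf}
Given $X$, the treatment $W$ is independent of $(Y(0),Y(1))$. For some $c_e>0$, the propensity score $e(x):=\P(W=1\mid X=x)$ satisfies $c_e\le e(X)\le 1-c_e$ almost surely.
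\end{assumption}

Only $Z:=(X,W,Y)$ with $Y:=Y(W)$ is observed, and the target is $\tau:=\E\{Y(1)-Y(0)\}$. Put $\pi_1:=e$ and $\pi_0:=1-e$. For $\omega\in\{0,1\}$, the arm indicator, propensity odds, and outcome regression are
\[
\delta_\omega:=\ind(W=\omega),\qquad
\rho_\omega(x):=\frac{1-\pi_\omega(x)}{\pi_\omega(x)},\qquad
m_\omega(x):=\E\{Y(\omega)\mid X=x\}.
\]
We write $\PP_nf:=n^{-1}\sum_{i=1}^nf(Z_i)$ and often omit the argument $X$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\succeq$ is the positive semidefinite order.

\subsection{Sieve regression-based imputation}

Let $V_K:\mathcal X\to\mathbb R^K$ be a vector of nonrandom basis functions, where $K=K_n$ may grow with $n$, and let $\mathcal V_K$ be the span of its coordinates. In each arm, fit
\begin{equation}\label{eq:m-hat}
\widehat m_\omega\in\operatorname*{arg\,min}_{a\in\mathcal V_K}\PP_n\{\delta_\omega(Y-a)^2\},
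\end{equation}
taking any measurable choice if the minimizer is not unique. The imputation estimator is
\[
\widehat\tau_{\mathrm{imp}}:=\widehat\mu_1-\widehat\mu_0,\qquad
\widehat\mu_\omega:=\PP_n\{\delta_\omega Y+(1-\delta_\omega)\widehat m_\omega\}.
\]
The oracle AIPW counterpart of $\widehat\mu_\omega$ is $\PP_ng_\omega$, where
\[
g_\omega(Z):=m_\omega(X)+\frac{\delta_\omega}{\pi_\omega(X)}\{Y-m_\omega(X)\}.
\]

\section{Main results}\label{sec:theory}

\subsection{The auxiliary regression}

Repeat the regression \eqref{eq:m-hat} with the true propensity odds in place of the outcome:
\begin{equation}\label{eq:rho-hat}
\widehat\rho_\omega\in\operatorname*{arg\,min}_{a\in\mathcal V_K}\PP_n\{\delta_\omega(\rho_\omega-a)^2\}.
\end{equation}
This fit is used only in the analysis. It gives the following identity, which holds whether or not the design has full rank.

\begin{proposition}[Exact comparison with the oracle]\label{prop:identity}
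Suppose that $\pi_\omega(X_i)>0$ for all $i$. Then, for every $a\in\mathcal V_K$,
\begin{equation}\label{eq:identity}
\widehat\mu_\omega-\PP_ng_\omega
=\PP_n\Big\{\Big(1-\frac{\delta_\omega}{\pi_\omega}\Big)(\widehat m_\omega-m_\omega)\Big\}
-\PP_n\big\{\delta_\omega(\rho_\omega-\widehat\rho_\omega)(Y-a)\big\}.
\end{equation}
\end{proposition}

In the first term, the regression error is multiplied by a bounded variable with mean zero given $X$. The second term does not contain $\widehat m_\omega$ at all.

\subsection{Regularity conditions and approximation errors}

\begin{assumption}[Moments]\label{ass:moments}
For some $C_Y<\infty$ and both $\omega\in\{0,1\}$, we have $\E\{m_\omega(X)^2\}\le C_Y$ and $\sigma_\omega^2(x):=\Var\{Y(\omega)\mid X=x\}\le C_Y$ for all $x\in\mathcal X$.
\end{assumption}

\begin{assumption}[Sieve regularity]\label{ass:sieve}
The envelope $\zeta_K:=\sup_{x\in\mathcal X}\|V_K(x)\|$ is finite, and $\E(V_KV_K^\top)\succeq c_QI$ for some $c_Q>0$ that does not depend on $K$.
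\end{assumption}

The quality of the sieve is measured by
\[
\Delta_{m,\omega,K}:=\inf_{a\in\mathcal V_K}\big[\E\{\delta_\omega(m_\omega-a)^2\}\big]^{1/2},\qquad
\Delta_{\rho,\omega,K}:=\inf_{a\in\mathcal V_K}\big[\E\{\delta_\omega(\rho_\omega-a)^2\}\big]^{1/2}.
\]

\subsection{A finite-sample bound}

Each term of \eqref{eq:identity} splits in two, and the four pieces give the four summands below.

\begin{proposition}[Distance to the oracle]\label{prop:bound}
Let Assumptions~\ref{ass:dgp}, \ref{ass:unconf}, \ref{ass:moments}, and \ref{ass:sieve} hold, and put $L_K:=\zeta_K^2/(c_ec_Q)$. For each $\omega\in\{0,1\}$ and each $n$, there is an event $\mathcal A_\omega$ with $\P(\mathcal A_\omega^c)\le4KL_K/n$ such that
\begin{align}
\sqrt n\,\E\big(|\widehat\mu_\omega-\PP_ng_\omega|\,\ind_{\mathcal A_\omega}\big)
\le{}&\sqrt n\,\Delta_{\rho,\omega,K}\Delta_{m,\omega,K}
+\sqrt{C_Y}\,\Delta_{\rho,\omega,K}\notag\\
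&+\frac{\Delta_{m,\omega,K}}{c_e}
+\frac1{c_e}\sqrt{\frac{8C_YKL_K}{n}}.\label{eq:bound}
\end{align}
\end{proposition}

\subsection{Semiparametric efficiency}

The remaining assumption says that the four summands in \eqref{eq:bound} vanish.

\begin{assumption}[Conditions for efficiency]\label{ass:efficiency}
As $n\to\infty$, for both $\omega\in\{0,1\}$,
\[
\sqrt n\,\Delta_{\rho,\omega,K}\Delta_{m,\omega,K}\to0,\qquad
\Delta_{\rho,\omega,K}\to0,\qquad
\Delta_{m,\omega,K}\to0,\qquad
\frac{\zeta_K^2K}{n}\to0.
\]
\end{assumption}

By \citet{hahn1998}, the EIF for $\tau$ under unconfoundedness is $\psi:=g_1-g_0-\tau$, and the semiparametric efficiency bound is
\[
V_{\mathrm{eff}}:=\E\left[\frac{\sigma_1^2(X)}{e(X)}+\frac{\sigma_0^2(X)}{1-e(X)}+\{m_1(X)-m_0(X)-\tau\}^2\right].
\]
We use that result only to identify the limiting variance below as the bound.

\begin{theorem}[Semiparametric efficiency]\label{thm:efficiency}
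Under Assumptions~\ref{ass:dgp}, \ref{ass:unconf}, and \ref{ass:moments}--\ref{ass:efficiency},
\begin{equation}\label{eq:AL}
\widehat\tau_{\mathrm{imp}}-\tau=\frac1n\sum_{i=1}^n\psi(Z_i)+o_\P(n^{-1/2}).
\end{equation}
In particular, $\sqrt n(\widehat\tau_{\mathrm{imp}}-\tau)\xrightarrow{d}N(0,V_{\mathrm{eff}})$, so $\widehat\tau_{\mathrm{imp}}$ is semiparametrically efficient.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:efficiency} contains Theorem~3.2 of \citet{han2026}: the estimator and the conclusion are the same, and each of our assumptions follows from theirs. They additionally require that
\begin{enumerate}[itemsep=-.5ex,label=(\roman*)]
\item the population weights $V_K(x)^\top\{\E(\delta_\omega V_KV_K^\top)\}^{-1}\E V_K$ be bounded uniformly in $x$ and $K$;
\item $\zeta_K^2K\log(2K)/n\to0$;
\item the sieve contain the constants and the eigenvalues of $\E(V_KV_K^\top)$ be bounded above.
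\end{enumerate}
\citet[Theorem~2]{wang2023} do not assume bounded weights either. They assume that both approximation errors are $O(K^{-r})$ with $nK^{-4r}\to0$, and that $\zeta_K^4/n\to0$. Since $c_QK\le\E\|V_K\|^2\le\zeta_K^2$, these rate conditions imply Assumption~\ref{ass:efficiency}.
\end{remark}

\section{Discussion}\label{sec:discussion}

Both \citet{wang2023} and \citet{han2026} expand the estimator around a population sieve functional and then bound the bias of that functional. In the proof of \citet{han2026}, this route requires a projection characterization of the population weights, a product-bias theorem, a perturbation bound for the inverse Gram matrix, and the $L^2$ convergence of an intermediate influence function. Here those four steps give way to the identity \eqref{eq:identity} and the observation that $\widehat\rho_\omega$ fits the sample at least as well as any fixed element of the sieve. Their appeal to the matrix Bernstein inequality is replaced by Markov's inequality. What the proofs still share is the standard bound on the least-squares coefficients, of which we need only the crude form that \citet{han2026} use for consistency.

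It matters that the auxiliary regression is run in the sample. Any fixed element of $\mathcal V_K$ could be subtracted from $\rho_\omega$, but $\widehat m_\omega$ would then remain in the second term of \eqref{eq:identity}. The Cauchy--Schwarz inequality would multiply $\Delta_{\rho,\omega,K}$ by the estimation error of $\widehat m_\omega$, typically of order at least $\sqrt{K/n}$, and so call for the extra condition $\sqrt K\Delta_{\rho,\omega,K}\to0$. The in-sample residual is exactly orthogonal to that estimation error.

Finally, Proposition~\ref{prop:bound} depends on the data-generating law only through $c_e$, $c_Q$, $C_Y$, and the approximation errors. The expansion \eqref{eq:AL} is therefore uniform over any class of laws on which the assumptions hold uniformly. The argument does rely on exact least squares over a fixed linear space, and it does not cover penalized fits or features learned from the outcomes.

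\section{Proofs}\label{sec:proofs}

In the first two proofs we fix an arm and drop the subscript $\omega$. We abbreviate the approximation errors to $\Delta_m$ and $\Delta_\rho$, and set
\[
\xi:=1-\delta/\pi,\qquad \widehat s:=\rho-\widehat\rho.
\]

\subsection{Proof of Proposition~\ref{prop:identity}}

\begin{proof}
Checking the cases $\delta=0$ (where $\xi=1$) and $\delta=1$ (where $\xi=-\rho$) gives
\[
\delta Y+(1-\delta)\widehat m-g=\xi(\widehat m-m)-\delta\rho(Y-\widehat m).
\]
By the normal equations of \eqref{eq:m-hat} and \eqref{eq:rho-hat}, both $Y-\widehat m$ and $\widehat s$ are orthogonal to $\mathcal V_K$ under $(f,h)\mapsto\PP_n(\delta fh)$. Using these two facts in turn,
\[
\PP_n\{\delta\rho(Y-\widehat m)\}=\PP_n\{\delta\widehat s(Y-\widehat m)\}=\PP_n\{\delta\widehat s(Y-a)\}.
\]
Averaging the first display over the sample now yields \eqref{eq:identity}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bound}}

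\begin{proof}
For a fixed square-integrable scalar, vector, or matrix function $F$ of $Z$, independence gives
\begin{equation}\label{eq:variance}
\E\|\PP_nF-\E F\|^2\le n^{-1}\E\|F\|^2.
\end{equation}
Let $m_K\in\mathcal V_K$ attain the infimum defining $\Delta_m$, and put $r:=m-m_K$, so that $\E(\delta r^2)=\Delta_m^2$ and $\E(\delta rV_K)=0$. Proposition~\ref{prop:identity} with $a=m_K$ reads
\[
\PP_ng-\widehat\mu
=\underbrace{\PP_n(\delta\widehat sr)}_{T_1}
+\underbrace{\PP_n\{\delta\widehat s(Y-m)\}}_{T_2}
+\underbrace{\PP_n(\xi r)}_{T_3}
-\underbrace{\PP_n\{\xi(\widehat m-m_K)\}}_{T_4}.
\]

\emph{The terms $T_1$ and $T_2$.} By \eqref{eq:rho-hat}, $\PP_n(\delta\widehat s^{\,2})\le\PP_n\{\delta(\rho-a)^2\}$ for every fixed $a\in\mathcal V_K$. Hence $\E\PP_n(\delta\widehat s^{\,2})\le\Delta_\rho^2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:T1}
\E|T_1|\le\Delta_\rho\Delta_m.
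\end{equation}
Given $(X_j,W_j)_{j\le n}$, the residuals $\delta_i\widehat s(X_i)$ are fixed. By unconfoundedness, the variables $\delta_i\{Y_i-m(X_i)\}$ are then independent, with mean zero and variance at most $C_Y$. Therefore
\begin{equation}\label{eq:T2}
\E T_2^2\le \frac{C_Y}{n}\,\E\PP_n(\delta\widehat s^{\,2})\le\frac{C_Y\Delta_\rho^2}{n}.
\end{equation}

\emph{The term $T_3$.} We have $\E(\xi\mid X)=0$ and $\E(\xi^2\mid X)=\rho\le\pi/c_e^2$. For a fixed square-integrable scalar or vector function $f$ of $X$, \eqref{eq:variance} thus gives
\begin{equation}\label{eq:T3}
\E\|\PP_n(\xi f)\|^2\le\frac{\E(\delta\|f\|^2)}{c_e^2n};
\qquad\text{in particular,}\qquad
\E T_3^2\le\frac{\Delta_m^2}{c_e^2n}.
\end{equation}

\emph{The term $T_4$.} Since $\E(\delta V_KV_K^\top)\succeq c_ec_QI$, the basis $U:=\{\E(\delta V_KV_K^\top)\}^{-1/2}V_K$ satisfies
\[
\E(\delta UU^\top)=I,\qquad \E(\delta\|U\|^2)=K,\qquad \|U\|^2\le L_K.
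\]
Write $\widehat m-m_K=U^\top\theta$. The normal equations of \eqref{eq:m-hat} become $G\theta=S$, where
\[
G:=\PP_n(\delta UU^\top),\qquad S:=\PP_n\{\delta U(Y-m_K)\}.
\]
Unconfoundedness gives $\E S=\E(\delta Ur)=0$ and $\E\{\delta(Y-m_K)^2\}\le C_Y+\Delta_m^2\le2C_Y$, the last step because $0\in\mathcal V_K$. By \eqref{eq:variance},
\[
\E\|G-I\|^2\le\frac{\E(\delta\|U\|^4)}{n}\le\frac{KL_K}{n},\qquad
\E\|S\|^2\le\frac{2C_YL_K}{n}.
\]
Let $\mathcal A:=\{\|G-I\|\le1/2\}$, so that $\P(\mathcal A^c)\le4KL_K/n$ by Markov's inequality. On $\mathcal A$ we have $\|S\|=\|G\theta\|\ge\|\theta\|/2$. As $T_4=\theta^\top\PP_n(\xi U)$, the Cauchy--Schwarz inequality and \eqref{eq:T3} with $f=U$ yield
\begin{equation}\label{eq:T4}
\E(|T_4|\ind_{\mathcal A})
\le2\,\E\{\|S\|\,\|\PP_n(\xi U)\|\}
\le2\sqrt{\frac{2C_YL_K}{n}}\sqrt{\frac{K}{c_e^2n}}.
\end{equation}
Combining \eqref{eq:T1}--\eqref{eq:T4}, with $\E|T_j|\le(\E T_j^2)^{1/2}$ for $j=2,3$, proves \eqref{eq:bound}.
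\end{proof}

\subsection{Proof of Theorem~\ref{thm:efficiency}}

\begin{proof}
Under Assumption~\ref{ass:efficiency}, both $\P(\mathcal A_\omega^c)$ and the right side of \eqref{eq:bound} tend to zero. By Markov's inequality, $\widehat\mu_\omega-\PP_ng_\omega=o_\P(n^{-1/2})$ in each arm, and subtracting gives \eqref{eq:AL}. Next,
\[
\psi=(m_1-m_0-\tau)+\frac{\delta_1}{\pi_1}(Y-m_1)-\frac{\delta_0}{\pi_0}(Y-m_0).
\]
The first summand is a centered function of $X$. The other two have mean zero given $X$, and their product is zero. The three are therefore uncorrelated, so $\E\psi=0$ and $\E\psi^2=V_{\mathrm{eff}}$, which is finite by Assumptions~\ref{ass:unconf} and~\ref{ass:moments}. The central limit theorem and Slutsky's lemma finish the proof.
\end{proof}

\section*{Acknowledgment of AI use}

This manuscript, including its proofs, was written by an AI system.

\end{document}
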